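\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Additive Universal Adversarial Perturbations for Quantum Classifiers\\ Without Dependence on Dimension or Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum classifier acting on amplitude-encoded data can be forced to give every input the same label by adding one fixed vector to the data. Anil, Vinod and Narayan proved that a vector of norm of order $d/\gamma$ suffices, where $d$ is the input dimension and $\gamma$ is the margin of the classifier in the direction of the vector. In this work, we remove both parameters. We prove that every $k$-class classifier admits such a Universal Adversarial Perturbation (UAP) of norm $O(k^{3/2}\sqrt{\log k})$. This also improves on the bound $O(k^2)$ that can be deduced from the polynomial plank theorem. We further show that norm $10(k-1)/\delta$ is enough to send a $1-\delta$ fraction of any input distribution to one class, and that norm $O(k\sqrt d)$ works for all inputs along most directions. Both rates are optimal up to constants, the former for fixed $\delta\le 1/2$. For all inputs and the best direction our lower bound is $\Omega(k)$, so a factor $\sqrt{k\log k}$ remains open.
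\end{abstract}

\section{Introduction}
Classifiers built from parametrized quantum circuits (PQCs) are among the most studied models in quantum machine learning. Classical data is often supplied to them by amplitude encoding, which stores a $d$-dimensional vector in about $\log_2 d$ qubits. The dimension can therefore be very large, and it matters whether security guarantees depend on it.

Anil, Vinod and Narayan \cite{avn} observed that the normalization in this encoding can be exploited. If a long vector $p$ is added to every unit input, all encoded states move close to $\hat p=p/\norm p$. Their main theorem states that all inputs receive the label of $\hat p$ once
\begin{equation}\label{eq:source}
\norm p\ \ge\ \frac{2}{\epsilon_c\sqrt{4-\epsilon_c^2}},\qquad \epsilon_c=\sqrt{1+\frac{\gamma}{2d}}-1,
\end{equation}
where $\gamma=P_1-P_2$ is the gap between the two largest class probabilities at $\hat p$. This threshold is at least $4d/\gamma$. It leaves open how strong a perturbation is really needed, and what that strength depends on. We bound it in terms of the number of classes $k$ alone. The contributions of this paper are the following:
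\begin{itemize}
\item Every classifier has an additive UAP of norm $O(k^{3/2}\sqrt{\log k})$ that sends \emph{all} inputs to one class. Along a random direction, norm $O(k\sqrt d)$ suffices (Theorem 1).
\item For every input distribution, norm $10(k-1)/\delta$ sends all but a $\delta$ fraction of the inputs to one class (Theorem 2).
\item Norm $\Omega(k)$ can be necessary even to capture half of the inputs, and norm $\Omega(k\sqrt d)$ is necessary to capture all inputs when the direction does not depend on the classifier (Theorem 3).
\end{itemize}

\section{Related Work}
\subsection{Universal Attacks and Robustness Bounds}
UAPs for neural networks were introduced in \cite{moosavi}, and their existence was linked to the shape of decision boundaries in \cite{moosavi2}. For quantum classifiers, unitary UAPs were studied in \cite{gong} and additive UAPs in \cite{avn}.

Robustness certificates in terms of fidelity were obtained in \cite{guan,weber}, and they already remove $d$ from \eqref{eq:source}. By Lemma 1 of \cite{guan}, the label cannot change within infidelity $\varepsilon$ if $\sqrt{P_1}-\sqrt{P_2}>\sqrt{2\varepsilon}$. A perturbed input has infidelity at most $\norm p^{-2}$ from $\hat p$, so it suffices that
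\begin{equation}\label{eq:fid}
\norm p>\sqrt2\big/\big(\sqrt{P_1}-\sqrt{P_2}\big).
\end{equation}
However, no bound valid for all classifiers follows. Mixing the output probabilities with the uniform distribution changes no prediction, but makes \eqref{eq:source} and \eqref{eq:fid} arbitrarily large in every direction.

\subsection{Inscribed Balls and Polynomial Planks}
Geometrically, our problem is to find a large spherical cap inside one decision region. For convex regions, theorems on inscribed balls were proved in \cite{kadets,ak}. The regions of a quantum classifier need not be convex or connected. The closest applicable result is the polynomial plank theorem of Glazyrin, Karasev and Polyanskii \cite[Theorem 1.1]{gkp}, which builds on work of Ortega-Moreno and of Zhao. It states that if a polynomial of degree $n$ does not vanish identically on the unit sphere, then some point of the sphere is at angular distance at least $\pi/(2n)$ from its zeros. Applied to the product of all nonzero differences of class probabilities, it yields a direction in which every $p$ with
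\begin{equation}\label{eq:plank}
\norm p>1\Big/\sin\frac{\pi}{2k(k-1)}=\Theta(k^2)
\end{equation}
sends all inputs to one class. This is the best bound in terms of $k$ alone that we know how to extract from the literature. Theorem 1 lowers its exponent.

\subsection{Polynomials of Gaussian Vectors}
Kane \cite{kane1} bounded the Gaussian surface area of a polynomial threshold function by counting sign changes along a random rotation. He also showed that a Gaussian polynomial is rarely much smaller than its gradient; see \cite{kane2}. Lemmas 3 and 6 adapt these ideas to the maximum of $k$ quadratic forms, using the Davenport--Schinzel bound to pay a factor $k$ instead of $k^2$. Lemma 6 is a Gaussian relative of the average sensitivity bounds in \cite{drst}. The idea of splitting several quadratics into a shared low-dimensional part and remainders with small eigenvalues appears in \cite{dds}. Lemma 4 is a fixed-point version of such a splitting, and its last inequality follows the optimal design argument of \cite{kw}. The main new step is the dimension reduction in Lemma 5.

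\section{Background}
We write $\norm\cdot$ for the Euclidean norm of a vector and the operator norm of a matrix, $\norm\cdot_F$ for the Frobenius norm, and $\preceq$ for the positive semi-definite order. The following standard results will be used.

\subsubsection*{Davenport--Schinzel Sequences}
A word on $k$ letters with no two equal adjacent letters and no subsequence $a,b,a,b$ with $a\ne b$ has length at most $2k-1$ \cite{ds}.

\subsubsection*{Gaussian Norms}
Let $K$ be a matrix, $g$ a standard Gaussian vector and $L>0$. By Lemma 1 of \cite{lm}, each of the two inequalities
\begin{equation}\label{eq:lm}
\norm{Kg}\le\norm K_F+\sqrt{2L}\,\norm K,\qquad
\norm{Kg}^2\ge\norm K_F^2-2\sqrt L\,\norm K\,\norm K_F
\end{equation}
fails with probability at most $e^{-L}$.

\subsubsection*{Fixed Points}
A set-valued map from a nonempty compact convex subset of a Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point \cite{kakutani}.

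\subsubsection*{The Gumbel-Max Identity}
If $\omega_0,\dots,\omega_{k-1}$ are independent standard Gumbel variables and $a\in\R^k$, then $a_j+\omega_j$ almost surely has a unique maximizer, which equals $c$ with probability $e^{a_c}/\sum_j e^{a_j}$.

\section{Additive UAPs}
\subsubsection*{Motivation}
The bound \eqref{eq:plank} avoids ties between all $\binom k2$ pairs of classes, although only ties for first place affect the prediction. On a great circle, first place changes hands at most $2k-2$ times. A random point in dimension $d$ can benefit from this count, at the price of a factor $\sqrt d$. Our plan is to choose a random point whose effective dimension is only $O(k\log k)$. Restricting the classifier to a subspace is not enough for this purpose, since the inputs can still point in all $d$ directions.

\subsection{Existence of Short Additive UAPs}
We work under the following assumptions, which include the setting of Theorem 1 in \cite{avn}.

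\begin{assumption}
Inputs are unit vectors $x\in\R^d$ with $d\ge2$, and there are $k\ge2$ classes $0,\dots,k-1$. Under a perturbation $p\in\R^d$, the classifier receives the amplitude encoding of $(p+x)/\norm{p+x}$.
\end{assumption}

\begin{assumption}
On a unit vector $y$, class $c$ has probability $y^\dagger M^cy$, where $M^c\succeq0$ and $\sum_cM^c\preceq I$. The prediction is the most probable class, with ties going to the smallest index. In particular, the circuit may be noisy.
\end{assumption}

Put $A_c=\operatorname{Re}M^c$ and $q_c(y)=y^TA_cy$. For $y\in\R^d$, let $\Q(y)$ be the smallest index maximizing $q_c(y)$. For $y\neq0$ this is the prediction on $y/\norm y$. We call $p$ \emph{collapsing} if $\Q(p+x)$ is the same for all unit vectors $x\ne-p$. Our upper bounds use only that the matrices $A_c$ are real and symmetric. All proofs are given in full in the Technical Appendix. We begin with a sufficient condition.

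\begin{lemma}
Let $c=\Q(p)$. If $p^THp>2\norm{Hp}+\norm H$ for every nonzero matrix $H=A_c-A_j$, then $\Q(p+x)=c$ whenever $\norm x\le1$.
\end{lemma}
\textit{Proof sketch:} Expand $(p+x)^TH(p+x)$.

\medskip
We therefore need a point at which each lead of the winning class is large compared with its own first and second derivatives. We study this first on a circle. Write $u_\theta=(\cos\theta,\sin\theta)^T$ and $v_\theta=(-\sin\theta,\cos\theta)^T$.

\begin{lemma}
Let $F_0,\dots,F_{k-1}$ be real symmetric $2\times2$ matrices, and let $f_c(\theta)=u_\theta^TF_cu_\theta$ on the circle $\R/\pi\mathbb Z$.
\begin{enumerate}
\item[(a)] The circle can be cut at no more than $2k-2$ points so that on each remaining arc one of the $f_c$ is maximal throughout.
\item[(b)] Given $s>0$, call $\theta$ bad if, for some $c$ maximizing $f_c(\theta)$ and some $j$, the matrix $H=F_c-F_j$ satisfies
\[
u_\theta^THu_\theta<2s\,|v_\theta^THu_\theta|+s^2|v_\theta^THv_\theta|.
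\]
A uniformly random $\theta$ is bad with probability at most $10ks$.
\end{enumerate}
\end{lemma}
\textit{Proof sketch:} Part (a) is the Davenport--Schinzel bound. Away from the cuts, a bad point arises only when some $f_j$ nearly touches the maximum from below. Each $f_j$ can do this only within one short arc.

\medskip
Averaging over rotations transfers this estimate to any centered Gaussian vector.

\begin{lemma}
Let $\Gamma\succeq0$, $Z\sim N(0,\Gamma)$ and $s>0$. With probability at least $1-20ks$, every matrix $H=A_{\Q(Z)}-A_j$ satisfies
\[
Z^THZ\ \ge\ \max\Big\{s\,\norm{\Gamma^{1/2}HZ},\ \frac{s^2}{8}\norm{\Gamma^{1/2}H\Gamma^{1/2}}\Big\}.
\]
\end{lemma}
\textit{Proof sketch:} Apply Lemma 2 in the plane of $Z$ and an independent copy. The copy detects a violation with probability at least $1/2$.

\medskip
Lemma 3 controls derivatives as seen through $\Gamma$, whereas Lemma 1 needs the full derivatives. We want the two to be comparable while $\Tr\Gamma$ stays small. This requirement is circular: when directions are added to $\Gamma$, the vector $Z$ changes, and its gradients $HZ$ point in further new directions. The next lemma resolves the circularity by a fixed point.

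\begin{lemma}
Let $\mathcal H$ be a space of real symmetric $d\times d$ matrices of dimension $n\ge1$, and let $m,\eta>0$. There are matrices $0\preceq R\preceq I$ and $\Sigma\succeq I-R$, with $\Tr\Sigma\le2mn$, such that every basis $E_1,\dots,E_n$ of $\mathcal H$ that is orthonormal for
\begin{equation}\label{eq:ip}
\langle H,H'\rangle=\Tr(RH\Sigma H')+\eta\Tr(HH')
\end{equation}
satisfies
\[
\sum_lR^{1/2}E_l\Sigma E_lR^{1/2}=\frac{I-R}{m},\qquad \sum_lE_lRE_l\preceq\frac Im .
\]
\end{lemma}
\textit{Proof sketch:} Both conclusions are written as fixed-point conditions, and Kakutani's theorem is applied. Orthonormality gives the trace bound.

\medskip
One may view $I-R$ as a soft projection onto $O(mn)$ directions. Outside these directions the gradients have well-concentrated lengths, which leads to the following dimension reduction.

\begin{lemma}
Let $\mathcal D$ be a set of $N\ge1$ nonzero real symmetric $d\times d$ matrices spanning a space of dimension $n$, and let $0<\varepsilon\le1$. There is $\Gamma\succeq0$ with $\Tr\Gamma\le C_0\,n\ln(16N)$, where $C_0$ is an absolute constant, such that:
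\begin{enumerate}
\item[(a)] $\norm H\le2\norm{\Gamma^{1/2}H\Gamma^{1/2}}$ for all $H\in\mathcal D$;
\item[(b)] with probability at least $3/4$, a vector $Z\sim N(0,\Gamma)$ satisfies
\[
\norm{HZ}\le11\norm{\Gamma^{1/2}HZ}+\varepsilon\norm H\qquad\text{for all }H\in\mathcal D.
\]
\end{enumerate}
\end{lemma}
\textit{Proof sketch:} Use Lemma 4 with $m$ of order $\ln(16N)$, and fix a typical sample $w$ from $N(0,\Sigma)$. Build $\Gamma$ from $I-R$, the $n$ directions $RE_lw$, and a large multiple of $ww^T$. The remaining part of each gradient is then either negligible or aligned with $RHw$, and $\Gamma$ covers this direction.

\medskip
Lemmas 1, 3 and 5 now give the main result.

\begin{theorem}
There is an absolute constant $C$ such that the following hold for every $k$-class classifier $\Q$ in every dimension $d$.
\begin{enumerate}
\item[(a)] There is a perturbation $p$ with
\[
\norm p\le C\,k^{3/2}\sqrt{\ln k}
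\]
such that $\Q(p+x)=\Q(p)$ for all $x$ with $\norm x\le1$.
\item[(b)] For at least half of all unit vectors $\hat p$, in the uniform measure, the same conclusion holds for every $p=t\hat p$ with $t\ge1000\,k\sqrt d$.
\end{enumerate}
\end{theorem}
\textit{Proof sketch:} The differences $A_i-A_j$ span at most $k-1$ dimensions. Take $\Gamma$ from Lemma 5, apply Lemma 3 with $s$ of order $1/k$, and multiply $Z$ by a constant times $k$. For (b), take $\Gamma=I$.

\medskip
Equivalently, whenever the sphere is partitioned according to the largest of $k$ quadratic forms, some region contains a cap of angular radius $\Omega(k^{-3/2}(\ln k)^{-1/2})$. If the correctly classified samples are evenly divided among the classes, the perturbation in Theorem 1 has misclassification rate $(k-1)/k$.

We stress that the resulting class is not chosen in advance. No bound independent of the classifier can allow that, because the region of a prescribed class may be empty or arbitrarily thin.

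\subsection{UAPs for Most Inputs}
A UAP is commonly required to work only on most of the data. In that case the dependence on $k$ becomes linear. For $g\in\R^n$, let $g^{i\to t}$ denote $g$ with its $i$th coordinate replaced by $t$.

\begin{lemma}
Let $\Q$ be defined by any $k$ quadratic forms on $\R^n$, where $n\ge2$, and let $g\sim N(0,I_n)$. Then
\[
\sum_{i=1}^n\Pr\big[\Q(g^{i\to1})\ne\Q(g^{i\to0})\big]\le2\sqrt e\,(k-1)\sqrt n .
\]
\end{lemma}
\textit{Proof sketch:} Smooth the prediction by a softmax. This is an average of quadratic classifiers, so Lemma 2(a) bounds its variation on circles and hence its expected gradient.

\begin{theorem}
Let $\mu$ be any probability distribution on unit vectors of $\R^d$, and put $\mathrm{err}(p)=\mu\{x:\Q(p+x)\ne\Q(p)\}$.
\begin{enumerate}
\item[(a)] Let $n\ge2$ and $p=\sum_{i=1}^{n-1}g_ix_i$, where $x_i\sim\mu$ and $g_i\sim N(0,1)$ are all independent. Then $\E\norm p^2=n-1$, and every $k$-class classifier satisfies $\E\,\mathrm{err}(p)\le2\sqrt e\,(k-1)/\sqrt n$.
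\item[(b)] For every $k$-class classifier and every $0<\delta<1$, there is $p$ with $\norm p\le10(k-1)/\delta$ and $\mathrm{err}(p)\le\delta$.
\end{enumerate}
\end{theorem}
\textit{Proof sketch:} Adding a fresh input changes the coefficient of an $n$th sample from $0$ to $1$. By symmetry, this accounts for a $1/n$ share of the sum in Lemma 6.

\medskip
The random perturbation in part (a) uses only unlabelled samples. It requires no access to the classifier.

\subsection{Lower Bounds}
Finally, we examine how far these bounds can be improved.

\begin{theorem}
Let $k,d\ge2$.
\begin{enumerate}
\item[(a)] There is a classifier for which every collapsing $p$ has $\norm p\ge1/\sin\frac{\pi}{4(k-1)}$.
\item[(b)] There are a classifier and a distribution $\mu$ such that every $p$ sending at least half of $\mu$ to one class has $\norm p\ge(k-1)/6-1$.
\item[(c)] Let $d\ge4$. For every distribution of a unit vector $\hat p$, there is a classifier such that, with probability at least $3/4$, no $t\hat p$ with $0\le t<2(k-1)\sqrt d/\pi$ is collapsing.
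\end{enumerate}
\end{theorem}
\textit{Proof sketch:} Use a classifier whose regions are bands of latitude.

\medskip
Thus Theorem 1(b) is optimal up to a constant, and so is Theorem 2(b) for each fixed $\delta\le1/2$. For $k=2$, part (a) matches \eqref{eq:plank}, so the worst-case threshold for binary classifiers is exactly $\sqrt2$.

\section{Discussion and Conclusion}
The strength needed to collapse an amplitude-encoded quantum classifier is bounded in terms of its number of classes, whatever its dimension, depth or margin. For a fixed majority of an arbitrary data distribution, the worst-case strength is $\Theta(k)$. For all inputs at once, it lies between $\Omega(k)$ and $O\big(k\sqrt{\min\{d,k\ln k\}}\big)$. We have not determined whether a linear bound holds for all inputs in every dimension.

The constant in Theorem 1(a) is large and has not been optimized, so \eqref{eq:plank} is numerically better for practical values of $k$. The proof uses a fixed-point theorem and does not give an efficient algorithm. As in the theory of \cite{avn}, the perturbations are large compared with the inputs and clipping is not modelled. Extending the results to clipped inputs and to other encodings would be of interest.

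\section*{Ethics Statement}
This work is theoretical, and no deployed system was attacked. The results suggest that users of amplitude encoding should check the norm of incoming data before normalizing it.

\appendix
\section*{Technical Appendix}
\section{Theoretical Proofs}
The proofs appear in the order of the statements in the main text.

\subsection{Lemma 1}
\paragraph{Proof:}
Let $\norm x\le1$. If $H=A_c-A_j\ne0$, then
\[
(p+x)^TH(p+x)\ge p^THp-2\norm{Hp}-\norm H>0,
\]
so $j$ loses to $c$ at $p+x$. If $A_j=A_c$, then $j\ge c$ because $c=\Q(p)$. Hence $\Q(p+x)=c$. \hfill$\square$

\subsection{Lemma 2}
\paragraph{Proof:}
Removing repeated matrices affects neither statement, so assume the $F_c$ are distinct. A nonzero binary quadratic form vanishes on at most two lines. Hence two of the $f_c$ agree at no more than two points of $\R/\pi\mathbb Z$. Outside a finite set, the maximizer is therefore unique and locally constant.

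(a) Start at a point outside this finite set, go once around the circle, and record the maximizer initially and each time it changes. A subsequence $a,b,a,b$ would give three zeros of $f_a-f_b$. The recorded word thus has length at most $2k-1$. We cut at its at most $2k-2$ changes.

(b) We may assume $6s\le1$, since otherwise $10ks>1$. The points within distance $3s$ of a cut have probability at most $(2k-2)\cdot6s/\pi\le4ks$. Discard them, together with the finite set above.

Let $\theta$ be a remaining bad point, with witnesses $c,j$. Put
\[
a=u_\theta^THu_\theta,\qquad b=v_\theta^THu_\theta,\qquad \kappa=v_\theta^THv_\theta .
\]
The form $f_c$ is maximal on $[\theta-3s,\theta+3s]$, and this arc contains the directions of $u_\theta\pm3sv_\theta$. Together with badness, this gives
\[
a-6s|b|+9s^2\kappa\ge0,\qquad 0\le a<2s|b|+s^2|\kappa| .
\]
It follows that $4|b|<s(|\kappa|+9\kappa)$. Therefore
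\[
\kappa>0,\qquad 2|b|<5s\kappa,\qquad a<6s^2\kappa .
\]
Let $G_j=\max_if_i-f_j$. Then $G_j(\theta)=a<6s^2\kappa$, and for every $\phi$,
\begin{equation}\label{eq:graze}
G_j(\theta+\phi)\ge a\cos^2\phi+2b\sin\phi\cos\phi+\kappa\sin^2\phi\ge\kappa\big(\sin^2\phi-5s|\sin\phi|\big).
\end{equation}

Now take two remaining bad points $\theta,\theta'$ with the same witness $j$, labelled so that their parameters satisfy $\kappa\ge\kappa'$. For $\phi=\theta'-\theta$, inequality \eqref{eq:graze} yields
\[
\kappa\big(\sin^2\phi-5s|\sin\phi|\big)\le G_j(\theta')<6s^2\kappa'\le6s^2\kappa .
\]
Thus $(|\sin\phi|-6s)(|\sin\phi|+s)<0$, that is, $|\sin\phi|<6s$. The remaining bad points with witness $j$ therefore have probability at most $\frac2\pi\arcsin(6s)\le6s$. Summing over $j$ and adding $4ks$ proves the claim. \hfill$\square$

\subsection{Lemma 3}
\paragraph{Proof:}
Let $Y$ be an independent copy of $Z$. Let $\mathcal B$ be the event that, for some $c$ maximizing $q_c(Z)$ and some $j$, the matrix $H=A_c-A_j$ satisfies
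\[
Z^THZ<2s|Y^THZ|+s^2|Y^THY| .
\]
For each $\theta$, the pair $(Z\cos\theta+Y\sin\theta,\,-Z\sin\theta+Y\cos\theta)$ has the same law as $(Z,Y)$. This rotated pair lies in $\mathcal B$ exactly when $\theta$ is bad for the matrices $F_c=[Z\ Y]^TA_c[Z\ Y]$. Lemma 2(b) and Fubini's theorem give $\Pr[\mathcal B]\le10ks$.

It remains to show that $\Pr[\mathcal B\mid Z]\ge1/2$ whenever $Z$ violates the conclusion for some $H$. Let $g\sim N(0,1)$, and recall that $\Pr[|g|<1/2]<1/2$.

Suppose first that $Z^THZ<s\sigma$, where $\sigma=\norm{\Gamma^{1/2}HZ}$. Given $Z$, the variable $Y^THZ$ has the law of $\sigma g$. So $2|Y^THZ|\ge\sigma$ with probability at least $1/2$, and then $\mathcal B$ holds.

Suppose next that $Z^THZ<s^2\Lambda/8$, where $\Lambda=\norm{\Gamma^{1/2}H\Gamma^{1/2}}$. Here $\Lambda>0$, since $Z^THZ\ge0$. After diagonalization, $Y^THY$ has the law of $\pm\Lambda g^2$ plus an independent variable. The density of $g^2$ is decreasing on $(0,\infty)$, so
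\[
\Pr\big[|Y^THY|<\Lambda/8\big]\le\sup_{t}\Pr\big[|g^2-t|<1/8\big]\le\Pr[g^2<1/4]<1/2 .
\]
Again $\mathcal B$ holds with probability at least $1/2$. \hfill$\square$

\subsection{Lemma 4}
\paragraph{Proof:}
Consider the compact convex set
\[
\mathcal K=\{(R,D):\ 0\preceq R\preceq I,\ D\succeq0,\ \Tr D=mn\}.
\]
For $(R,D)\in\mathcal K$, put $\Sigma=I-R+D$. The first term of \eqref{eq:ip} is the Frobenius inner product of $R^{1/2}H\Sigma^{1/2}$ and $R^{1/2}H'\Sigma^{1/2}$. Since $\eta>0$, formula \eqref{eq:ip} defines an inner product on $\mathcal H$. For an orthonormal basis $(E_l)$, set
\[
\Phi(X)=\sum_lE_lXE_l .
\]
If $(H_a)$ is a fixed basis of $\mathcal H$ with Gram matrix $G$, then $\Phi(X)=\sum_{a,b}(G^{-1})_{ab}H_aXH_b$. Hence $\Phi$ does not depend on the choice of orthonormal basis, and it depends continuously on $(R,D)$. It also preserves positive semi-definiteness.

Map $(R,D)$ to the set of pairs $(R',D')\in\mathcal K$ such that
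\[
R'=(I+m\Phi(\Sigma))^{-1},\qquad \Tr\big(D'\Phi(R)\big)=mn\,\norm{\Phi(R)} .
\]
This set is convex. It is nonempty, since $D'$ can be supported on a top eigenvector of $\Phi(R)$. The graph is closed by continuity. Let $(R,D)$ be a fixed point, which exists by Kakutani's theorem.

Multiplying $R^{-1}=I+m\Phi(\Sigma)$ by $R^{1/2}$ on the left and on the right gives
\[
I-R=mR^{1/2}\Phi(\Sigma)R^{1/2},
\]
which is the first conclusion. By orthonormality,
\[
\Tr\big(R\Phi(\Sigma)\big)=\Tr\big(\Sigma\Phi(R)\big)=\sum_l\Tr(RE_l\Sigma E_l)\le n .
\]
Thus $\Tr(I-R)\le mn$, and so $\Tr\Sigma\le2mn$. Finally, $D\preceq\Sigma$ gives
\[
mn\,\norm{\Phi(R)}=\Tr\big(D\Phi(R)\big)\le\Tr\big(\Sigma\Phi(R)\big)\le n,
\]
which is the second conclusion. \hfill$\square$

\subsection{Lemma 5}
\paragraph{Proof:}
Apply Lemma 4 to $\mathcal H=\operatorname{span}\mathcal D$ with
\[
L=\ln(16N),\qquad m=64L,\qquad \eta=\frac{\varepsilon^2}{2\cdot172^2\,d}.
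\]
Write $S=I-R$. Both claims are homogeneous in $H$, so we rescale each $H\in\mathcal D$ to have $\langle H,H\rangle=1$. For such an $H$, put
\[
B=R^{1/2}H,\qquad \beta^2=\norm{B\Sigma^{1/2}}_F^2=1-\eta\norm H_F^2\le1 .
\]
Since $H$ belongs to some orthonormal basis, Lemma 4 gives $B\Sigma B^T\preceq I/m$ and $B^TB\preceq I/m$. That is,
\begin{equation}\label{eq:op}
\norm{B\Sigma^{1/2}}\le m^{-1/2},\qquad \norm B\le m^{-1/2}\le1/8 .
\end{equation}

\emph{Step 1: Choice of $w$.}
Fix an orthonormal basis $(E_l)$. For $w\sim N(0,\Sigma)$, let $V$ be the $d\times n$ matrix with columns $RE_lw$. By Lemma 4,
\[
\E\,VV^T=R^{1/2}SR^{1/2}/m\preceq S/m\preceq\Sigma/m .
\]
Hence $\E\norm{BV}_F^2\le\beta^2/m\le1/m$. The entries of $BV$ are linear in $w$, so they form a Gaussian vector $Kg$ with $\norm K\le\norm K_F\le m^{-1/2}$. Apply the first inequality of \eqref{eq:lm} to this vector, and both inequalities to $Bw$. With probability at least $1-3Ne^{-L}=13/16$, every $H\in\mathcal D$ satisfies
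\begin{equation}\label{eq:w}
\norm{BV}_F\le\frac{1+\sqrt{2L}}{\sqrt m}\le1,\qquad
\norm{Bw}\le1+\sqrt{\frac{2L}m}\le\sqrt2,\qquad
\norm{Bw}^2\ge\beta^2-\frac14 .
\end{equation}
By Markov's inequality, $\norm w^2\le4mn$ with probability at least $1/2$. We fix one $w$ with all these properties.

If $\beta^2\ge1/2$, then $\norm{Bw}\ge1/2$. Otherwise $\norm H^2\ge\norm H_F^2/d>1/(2\eta d)$. So each $H\in\mathcal D$ falls under at least one of the following cases:
\[
\text{Case 1: }\ \norm{Bw}\ge1/2;\qquad\qquad \text{Case 2: }\ \varepsilon\norm H\ge172 .
\]

\emph{Step 2: Construction of $\Gamma$.}
Define
\[
T=V(I_n+V^TV)^{-1}V^T,\qquad \Gamma=S+T+1600\,ww^T .
\]
The singular value decomposition of $V$ shows that $0\preceq T\preceq I$, $T\preceq VV^T$ and $\Tr T\le n$. Therefore $\Tr\Gamma\le2mn+n+6400mn\le6403mn$, and we may take $C_0=64\cdot6403$.

Write $H=\sum_la_lE_l$, so that $\norm a=1$, and let $u=RHw=Va$. Then $\norm u\le\norm{Bw}\le\sqrt2$. For every $y$, the Cauchy--Schwarz inequality gives
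\[
(u^Ty)^2=(a^TV^Ty)^2\le a^T(I_n+V^TV)a\cdot y^TTy\le3\,y^TTy .
\]
Consequently,
\begin{equation}\label{eq:u}
uu^T\preceq3\Gamma .
\end{equation}

\emph{Step 3: Proof of (a).}
Let $\Lambda=\norm{\Gamma^{1/2}H\Gamma^{1/2}}$. Any matrix $X$ with $XX^T\preceq\Gamma$ can be written as $\Gamma^{1/2}X_0$ with $\norm{X_0}\le1$. Hence $\norm{X^THY}\le\Lambda$ whenever $XX^T\preceq\Gamma$ and $YY^T\preceq\Gamma$. As $S^2\preceq S\preceq\Gamma$, we obtain $\norm{SHS}\le\Lambda$.

Now $H=SHS+SHR+RH$, and $\norm{HR}=\norm{RH}\le\norm B\le1/8$. Thus
\[
\norm H\le\Lambda+1/4 .
\]
It remains to check that $\Lambda\ge1/4$. In Case 2 this follows from the last display. In Case 1, take $X=u/\sqrt3$ and $Y=40w$. Since $u^THw=\norm{Bw}^2\ge1/4$, we get $\Lambda\ge10/\sqrt3$. This proves (a).

\emph{Step 4: Proof of (b).}
Write $Z=z+\xi w$, where $z\sim N(0,S+T)$ and $\xi\sim N(0,1600)$ are independent. The matrix $K=B(S+T)^{1/2}$ satisfies
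\[
\norm K_F^2\le\beta^2+\norm{BV}_F^2\le2,\qquad \norm K\le\sqrt{2/m},
\]
by \eqref{eq:op}, \eqref{eq:w} and $S+T\preceq2I$. By \eqref{eq:lm}, except with probability $Ne^{-L}=1/16$, we have
\[
\norm{Bz}\le\sqrt2+1/4<2\qquad\text{for all }H\in\mathcal D .
\]
Also $\Pr[|\xi|<8]<0.16$ and $\Pr[|\xi|>120]<0.01$. With probability at least $3/4$, the last display and $8\le|\xi|\le120$ therefore both hold. Assume that they do. Since $S+R=I$,
\begin{equation}\label{eq:split}
\norm{HZ}^2=\norm{S^{1/2}HZ}^2+\norm{BZ}^2\le\norm{\Gamma^{1/2}HZ}^2+\norm{BZ}^2 .
\end{equation}

In Case 1, $\norm{Bz}\le\frac12|\xi|\norm{Bw}$. Hence $\norm{BZ}\le\frac32|\xi|\norm{Bw}$, and
\[
|u^THZ|=|(Bw)^TBZ|\ge\tfrac12|\xi|\norm{Bw}^2\ge\tfrac13\norm{Bw}\norm{BZ}\ge\tfrac16\norm{BZ}.
\]
By \eqref{eq:u}, $\norm{BZ}^2\le108\norm{\Gamma^{1/2}HZ}^2$. Then \eqref{eq:split} gives $\norm{HZ}\le11\norm{\Gamma^{1/2}HZ}$.

In Case 2, $\norm{BZ}\le2+120\sqrt2<172\le\varepsilon\norm H$. Then \eqref{eq:split} gives $\norm{HZ}\le\norm{\Gamma^{1/2}HZ}+\varepsilon\norm H$. This proves (b). \hfill$\square$

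\subsection{Theorem 1}
\paragraph{Proof:}
Let $\mathcal D$ be the set of nonzero differences $A_i-A_j$. If it is empty, then $\Q$ is constant and there is nothing to prove. Otherwise it has at most $k^2$ elements, and its span has dimension at most $k-1$. Put $s=1/(100k)$.

(a) Take $\Gamma$ from Lemma 5 with $\varepsilon=s$, and let $Z\sim N(0,\Gamma)$. The conclusion of Lemma 3 fails with probability at most $1/5$, and that of Lemma 5(b) with probability at most $1/4$. The bound $\norm Z^2\le2\Tr\Gamma$ fails with probability at most $1/2$. These probabilities sum to less than $1$, so we may fix $Z$ satisfying all three.

Let $c=\Q(Z)$, let $H=A_c-A_j\ne0$, and put $h=Z^THZ$. Lemmas 3 and 5 give
\[
\norm H\le\frac{16h}{s^2},\qquad \norm{HZ}\le\frac{11h}s+s\norm H\le\frac{27h}s .
\]
In particular, $h>0$. For $p=55Z/s$, we have $\Q(p)=c$ and
\[
2\norm{Hp}+\norm H\le(2970+16)\frac h{s^2}<3025\,\frac h{s^2}=p^THp .
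\]
So Lemma 1 applies. Finally,
\[
\norm p\le5500\,k\sqrt{2C_0\,k\ln(16k^2)}\le C\,k^{3/2}\sqrt{\ln k},
\]
because $\ln(16k^2)\le6\ln k$ for $k\ge2$.

(b) Let $Z\sim N(0,I)$, so that $\hat p=Z/\norm Z$ is uniform. With probability at least $1-1/5-1/4>1/2$, the conclusion of Lemma 3 holds and $\norm Z\le2\sqrt d$. In the notation above, we then have $\norm{HZ}\le h/s$ and $0<\norm H\le8h/s^2$. If $t\ge1000k\sqrt d$, then $p=t\hat p$ equals $\tau Z/s$ for some $\tau\ge5$. Since $\tau^2>2\tau+8$, Lemma 1 applies. \hfill$\square$

\subsection{Lemma 6}
\paragraph{Proof:}
For $\lambda>0$ and $y\ne0$, define the smooth functions
\[
\sigma_c(y)=\frac{\exp\big(\lambda^2q_c(y)/\norm y^2-\lambda c\big)}{\sum_j\exp\big(\lambda^2q_j(y)/\norm y^2-\lambda j\big)} .
\]
As $\lambda\to\infty$, $\sigma_c(y)$ tends to $1$ if $c=\Q(y)$ and to $0$ otherwise. By the Gumbel-max identity, $\sigma_c(y)$ is the probability that $c$ is the maximizer of the random quadratic forms
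\[
\lambda^2q_j(y)+(\omega_j-\lambda j)\norm y^2,\qquad j=0,\dots,k-1 .
\]

Let $g,g'$ be linearly independent vectors, and put $y_\theta=g\cos\theta+g'\sin\theta$. Fix a partition $0=\theta_0<\dots<\theta_M=\pi$. Almost surely, the random maximizer is unique at every $y_{\theta_l}$. If it differs at two consecutive partition points, then a cut of Lemma 2(a) lies strictly between them. This happens at most $2k-2$ times, and each time two class indicators change. Averaging over $\omega$ gives
\[
\sum_l\sum_c|\sigma_c(y_{\theta_l})-\sigma_c(y_{\theta_{l-1}})|\le4(k-1).
\]
Refining the partition, we obtain
\[
\sum_c\int_0^\pi\big|\nabla\sigma_c(y_\theta)^T\dot y_\theta\big|\,d\theta\le4(k-1).
\]

Now let $g,g'$ be independent standard Gaussian vectors. They are almost surely linearly independent, as $n\ge2$. For each $\theta$, the vectors $y_\theta$ and $\dot y_\theta$ are also independent standard Gaussians. Taking expectations and using $\E|v^Tg'|=\sqrt{2/\pi}\,\norm v$ yields
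\begin{equation}\label{eq:area}
\sqrt{2\pi}\,\sum_c\E\norm{\nabla\sigma_c(g)}\le4(k-1).
\end{equation}

The segment from $g^{i\to0}$ to $g^{i\to1}$ almost surely avoids the origin, and the standard normal density is at least $(2\pi e)^{-1/2}$ on $[0,1]$. Therefore
\[
\E|\sigma_c(g^{i\to1})-\sigma_c(g^{i\to0})|\le\E\int_0^1|\partial_i\sigma_c(g^{i\to t})|\,dt\le\sqrt{2\pi e}\;\E|\partial_i\sigma_c(g)| .
\]
Sum over $i$ and $c$, and use $\sum_i|\partial_i\sigma_c|\le\sqrt n\,\norm{\nabla\sigma_c}$ together with \eqref{eq:area}:
\[
\sum_i\sum_c\E|\sigma_c(g^{i\to1})-\sigma_c(g^{i\to0})|\le4\sqrt e\,(k-1)\sqrt n .
\]
By bounded convergence, as $\lambda\to\infty$ the left side tends to twice the sum in the statement. \hfill$\square$

\subsection{Theorem 2}
\paragraph{Proof:}
(a) The identity $\E\norm p^2=n-1$ follows from independence and $\norm{x_i}=1$. Draw one more sample $x_n\sim\mu$. Conditionally on $x_1,\dots,x_n$, apply Lemma 6 to the quadratic forms $g\mapsto q_c(\sum_{i\le n}g_ix_i)$. After averaging over the samples, the $n$ probabilities in that lemma are equal by symmetry. The last of them is
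\[
\Pr[\Q(p+x_n)\ne\Q(p)]=\E\,\mathrm{err}(p).
\]
Dividing by $n$ proves (a). Note that $p+x_n\ne0$ almost surely, so the encoding is well defined.

(b) Put $\rho=4\sqrt e\,(k-1)/\delta$ and $n=\lceil\rho^2\rceil$. By (a), $\E\,\mathrm{err}(p)\le\delta/2$ and $\E\norm p^2\le\rho^2$. Hence some realization satisfies
\[
\frac{\mathrm{err}(p)}\delta+\frac{\norm p^2}{2\rho^2}\le1 .
\]
This $p$ has $\mathrm{err}(p)\le\delta$ and $\norm p\le\sqrt2\,\rho<10(k-1)/\delta$. \hfill$\square$

\subsection{Theorem 3}
\paragraph{Proof:}
Fix a unit vector $\nu$ and an angle $0<\theta\le\pi/(4(k-1))$. Define the latitude $\alpha(y)=\arcsin(|\nu^Ty|/\norm y)$, and the thresholds $\alpha_i=(2i-1)\theta\in(0,\pi/2)$ for $1\le i\le k-1$. Put
\[
B_c=\sum_{i=1}^c\big(\nu\nu^T-\sin^2(\alpha_i)\,I\big),\qquad
M^c=\frac Ik+\zeta\Big(B_c-\frac1k\sum_jB_j\Big),
\]
where $B_0=0$. For small $\zeta>0$, the matrices $M^c$ are positive definite and sum to $I$. They are realized by a noiseless circuit, since the isometry $y\mapsto\sum_c(M^c)^{1/2}y\otimes|c\rangle$ extends to a unitary. The difference $q_c(y)-q_{c-1}(y)$ has the sign of $\alpha(y)-\alpha_c$. So $\Q(y)$ is the number of thresholds strictly below $\alpha(y)$.

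We claim that $p$ is not collapsing in either of the following situations:
\begin{equation}\label{eq:claim}
\norm p\le1,\qquad\text{or}\qquad 1<\norm p<1/\sin\theta\ \text{ and }\ \alpha(p)\le2(k-1)\theta .
\end{equation}
In the first situation, every line through the origin that is not orthogonal to $p$ contains a nonzero vector $p+x$ with $\norm x=1$. If $p=0$, every line does. These lines are dense and each class region has interior, so all classes occur. In the second situation, the directions of $p+x$ fill the cap about $\hat p$ of angular radius $\arcsin(1/\norm p)>\theta$. Some threshold is within $\theta$ of $\alpha(p)$. Moving along a meridian, we find latitudes on both sides of that threshold inside the cap. This proves the claim.

(a) Take $\theta=\pi/(4(k-1))$. The condition on $\alpha(p)$ in \eqref{eq:claim} then always holds.

(b) First let $d=2$, take the same $\theta$, and let $\mu$ be uniform on the unit circle. On class $c$ we have $|\alpha(y)-2c\theta|\le\theta$, so this class lies within angle $\theta$ of the union of at most two lines. Suppose that half of $\mu$ is sent to class $c$. Then the unit normal $\nu'$ of one of these lines satisfies
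\[
|\nu'^T(p+x)|\le(\norm p+1)\,\theta
\]
with probability at least $1/4$. The variable $\nu'^Tx$ has the law of $\cos\phi$, with $\phi$ uniform on $[0,\pi]$. An interval containing it with probability at least $1/4$ has length at least $1-\cos(\pi/4)$. Hence $2(\norm p+1)\theta\ge1-1/\sqrt2$, that is,
\[
\norm p+1\ge\frac{(2-\sqrt2)(k-1)}\pi>\frac{k-1}6 .
\]
For $d>2$, extend the planar matrices $B_c$ by zero and keep the same $\mu$. Only the projection of $p$ onto the plane then affects the predictions, so the bound persists.

(c) Some coordinate vector $\nu$ satisfies $\E(\nu^T\hat p)^2\le1/d$. Use this $\nu$ with $\theta=\pi/(2(k-1)\sqrt d)$, which is allowed because $d\ge4$. By Markov's inequality, with probability at least $3/4$,
\[
\alpha(\hat p)\le\arcsin(2/\sqrt d)\le\pi/\sqrt d=2(k-1)\theta .
\]
In that event, \eqref{eq:claim} rules out every $t\hat p$ with $0\le t<1/\sin\theta$. Since $1/\sin\theta\ge2(k-1)\sqrt d/\pi$, the proof is complete. \hfill$\square$

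\end{document}
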